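# How smooth must a nonseparable model be for root-n estimation of quantile treatment effects?

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Frölich and Melly identify unconditional quantile treatment effects (QTE) for compliers in a nonseparable triangular model and estimate them at rate $\sqrt n$. We determine how much smoothness this rate requires. There are $d\ge5$ continuous covariates, independent of the unobservables. Their density and the instrument propensity score have Hölder smoothness $\alpha>0$. Each individual's outcome functions and choice indices have smoothness $\beta\ge2$, and their conditional densities are only assumed bounded.

Under overlap and the usual relevance and density conditions, $\beta>d-1$ suffices for uniform $\sqrt n$ consistency. For $\beta<d-1$ it is impossible if $\alpha+\kappa<d/2$, where $\kappa<\min(\beta,d/4)$ is explicit. It is possible if $\alpha+\kappa>d/2$ and the individual functions have no flat spots. Hence the threshold is $\beta=d-1$ for every $\alpha\le d/4$. We also show that for $\alpha<(d-5)/4$ quantile effects keep this threshold under perfect compliance, where average effects need only $\alpha+\beta>d/2$.

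Keywords: Quantile treatment effects, instrumental variables, nonseparable models, minimax lower bounds

JEL classification: C13, C14

## 1 Introduction

Frölich and Melly (2007, 2013), henceforth FM, study the unconditional QTE for compliers. Their approach has two attractions. The unobservables may have any dimension and may enter the structural equations in any way that keeps treatment monotone in the instrument. The effect can nevertheless be estimated at rate $\sqrt n$. The Monte Carlo plan in FM (2007) lists the differentiability of the propensity score and the nonlinearity of the structural function among the likely sources of difficulty. We ask how far these two smoothness conditions can be weakened.

Existing rate theory suggests the answer $\alpha+\beta>d/2$, but it places the smoothness on regression functions. In a nonseparable model, the regressions that identify the QTE are mixtures of indicators of sets, one set for each individual. Smooth structural functions give these sets smooth boundaries. They need not make the mixture more than Lipschitz.

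For $d\ge5$ and $\beta\ge2$, and under the assumptions of Section 2, we find the frontier for $\sqrt n$ estimation except on its boundary. Write $\rho=(d-1)/\beta$ and

$$
\kappa=\begin{cases}\dfrac{d-1}{2+\rho}, & 2\le\beta\le (d-1)/2,\\[2mm] \dfrac{d+1-\rho}{4}, & (d-1)/2\le\beta<d-1 .\end{cases}\tag{1}
$$

This is continuous in $\beta$, and $1\le\kappa<\min(\beta,d/4)$. The critical value of $\alpha$ is $d/2-\kappa$ for $\beta<d-1$, and zero for $\beta>d-1$. It therefore jumps from $d/4$ to zero, and the first $d/4$ derivatives of the propensity score do not reduce the smoothness required of the structural functions. With $d=10$ and $\alpha=2.5$, the familiar condition asks for $\beta>2.5$, whereas the actual threshold is $\beta=9$.

The lower bound behind this frontier uses the choice equation. A second lower bound uses only the outcome equation and separates quantile effects from average effects.

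Section 2 gives the model and discusses earlier work. Section 3 states the results. All proofs are in the appendix.

## 2 Nonparametric quantile treatment effects with smooth structural functions

### 2.1 The model

We observe $n$ independent copies of $(Y,D,Z,X)$, with $Z$ binary, $X\in[0,1]^d$ and

$$
Y=\varphi(D,X,U),\qquad D=1\{\zeta(Z,X,V)\ge0\}.
$$

The unobservables $U$ and $V$ take values in arbitrary spaces and may be dependent. Let $f$ be the density of $X$ and $p(x)=\Pr(Z=1|X=x)$. Both are unknown.

Compliers satisfy $\zeta(1,X,V)\ge0>\zeta(0,X,V)$, and $P_c$ is their share. Among them, $Y^t=\varphi(t,X,U)$ has distribution function $F_{Y^t|c}$, density $f_{Y^t|c}$ and $\tau$ quantile $Q_t$. For fixed $\tau\in(0,1)$, the target is $\Delta_c^\tau=Q_1-Q_0$.

The *individual functions* are the four random functions $\varphi(t,\cdot,U)$ and $\zeta(z,\cdot,V)$. We use the Hölder norm $\|\cdot\|_{C^\beta}$ based on derivatives up to order $\lceil\beta\rceil-1$.

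**Assumption 1:**

i) Instrument: $(U,V)$ is independent of $(X,Z)$, $\zeta(1,x,v)\ge\zeta(0,x,v)$ everywhere, and $P_c\ge1/L$.

ii) Design: $\|f\|_{C^\alpha},\|p\|_{C^\alpha}\le L$ and $f,\,p,\,1-p\ge1/L$.

iii) Smooth individuals: each individual function $\eta$ satisfies $\|\eta\|_{C^\beta}\le L$ almost surely. For every $x$, the variable $\eta(x)$ has a density bounded by $L$.

iv) Quantiles: $f_{Y^t|c}\ge1/L$ within distance $1/L$ of $Q_t$.

FM allow $X$ to be endogenous. Some restriction is needed here, since a rough law of $(U,V)$ given $X$ would undo the smoothness in iii). Our lower bounds carry over to any larger model.

**Assumption 2 (No flat spots):** Each individual function satisfies $\max_x|\nabla\eta(x)|\le L\min_x|\nabla\eta(x)|$ almost surely.

The sensitivity to $X$ may differ arbitrarily between individuals, and may be zero. Within an individual it varies by a bounded factor. Linear random coefficient models satisfy this condition.

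Let $\mathcal P_1$ be the class defined by Assumption 1, and let $\mathcal P_2\subset\mathcal P_1$ be defined by both assumptions. Throughout, $d\ge5$, $\alpha>0$ and $\beta\ge2$.

By Theorem 1 of FM (2007),

$$
P_cF_{Y^t|c}(y)=\mu_{tt}(y)-\mu_{t,1-t}(y),\qquad \mu_{tz}(y)=\int \Pr(Y\le y,D=t\,|X=x,Z=z)f(x)\,dx .\tag{2}
$$

### 2.2 Relationship to earlier bounds

Each $\mu_{tz}(y)$ is a mean with data missing at random. If its regression function has Hölder smoothness $\beta$, then $\alpha+\beta\ge d/2$ is necessary for the $\sqrt n$ rate (Robins et al. 2009). The strict inequality is sufficient for efficiency (Liu et al. 2017). Zhang, Liu and Zhang (2026) extend higher order estimators to exogenous QTE, assuming a conditional outcome density that is smooth in $x$.

In our model the regressions are in general only Lipschitz. Hölder theory therefore gives the sufficient condition $\alpha+1>d/2$ and leaves open the range between this and $\alpha+\beta=d/2$. The separable representation of monotone choice in Vytlacil (2002) does not help, because it need not preserve smoothness.

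The number $d-1$ is the classical entropy threshold for sets with smooth boundaries (Dudley 1974). Balancing weights are efficient over Donsker classes (Hirshberg and Wager 2021), and Theorem 2 a) applies that idea to our class. Failure of a Donsker condition does not by itself rule out $\sqrt n$ estimation, as the Hölder case shows. Our main contributions are the two lower bounds and the matching estimator in Theorem 2 b).

The closest phenomenon we know occurs under approximate sparsity. Bradic et al. (2019) show that an unordered dictionary replaces a condition on the sum of two approximation indices by a condition on their maximum. See also Cai and Guo (2017) and Gu et al. (2026). We borrow from the sparse lower bounds the idea of hiding a direction shared by two nuisance functions. Here that direction must be assembled from smooth surfaces, so its local parts cannot be chosen independently.

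## 3 Asymptotic properties

### 3.1 Lower bound

We say that *the $\sqrt n$ rate fails* on a class $\mathcal P$ if, for some $\delta_0>0$,

$$
\liminf_{n\to\infty}\ \inf_{\hat\Delta}\ \sup_{P\in\mathcal P}\ P\left(|\hat\Delta-\Delta_c^\tau|>n^{-1/2+\delta_0}\right)\ge\tfrac12 .
$$

**Theorem 1 (Lower bound)** *Let $\beta<d-1$ and $\alpha+\kappa<d/2$. For all sufficiently large $L$, the $\sqrt n$ rate fails on $\mathcal P_2$, and hence on $\mathcal P_1$. It fails even with one-sided noncompliance and a known linear outcome equation.*

In the proof, groups of individuals are almost indifferent to treatment along many crossing random surfaces. They produce an oscillation in the compliance probability with wavelength $w\approx n^{-1/d}$ and size about $w^\kappa$. The sample cannot locate the surfaces, so it cannot tell whether $p$ contains the same oscillation with size $w^\alpha$. This leaves an ambiguity of about $w^{\alpha+\kappa}$, to be compared with $n^{-1/2}\approx w^{d/2}$. In the construction the QTE equals the local average treatment effect, so the bound covers that parameter too.

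### 3.2 Attaining the frontier

For a variable $R$, put $m_z(X)=E[R|X,Z=z]$ and

$$
\Psi_z(R)=m_z(X)+\frac{1\{Z=z\}}{\Pr(Z=z|X)}\,\{R-m_z(X)\}.
$$

**Theorem 2 (Attainability)** *Suppose that either*

*a) $\beta>d-1$ and $\mathcal P=\mathcal P_1$, or*

*b) $\beta<d-1$, $\alpha+\kappa>d/2$ and $\mathcal P=\mathcal P_2$.*

*Then there is an estimator for which $\sqrt n(\hat\Delta-\Delta^\tau_c)$ is bounded in probability, uniformly over $\mathcal P$. If each $f_{Y^t|c}$ is continuous at $Q_t$, the estimator is asymptotically linear with influence function*

$$
\Psi_1(R^*)-\Psi_0(R^*),\qquad R^*=\sum_{t=0,1}1\{D=t\}\frac{\tau-1\{Y\le Q_t\}}{P_c\,f_{Y^t|c}(Q_t)} .
$$

This is the efficient influence function of the nonparametric model (FM 2013). The estimator in b) combines matching and weighting. It estimates components of the regression at scales finer than the spacing of the sample, which is possible because they lie along smooth surfaces.

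Since $\kappa<d/4$, Theorems 1 and 2 a) give a threshold that does not need Assumption 2.

**Corollary 3 (Rough propensity scores)** *Let $\alpha\le d/4$ and let $L$ be sufficiently large. On both $\mathcal P_1$ and $\mathcal P_2$, the $\sqrt n$ rate is attained if $\beta>d-1$ and fails if $\beta<d-1$.*

### 3.3 Comparison of quantile and average effects

Under perfect compliance the choice equation causes no difficulty. Moreover, $E[Y^t|X=x]=E\varphi(t,x,U)$ has smoothness $\beta$, so the average effect is $\sqrt n$ estimable whenever $\alpha+\beta>d/2$. Quantile effects behave differently.

**Theorem 4 (Quantile effects can be harder)** *Let $d\ge6$, $\alpha<(d-5)/4$ and $\beta<d-1$. For all sufficiently large $L$, the $\sqrt n$ rate for the QTE fails on the subclass of $\mathcal P_2$ in which $D=Z$.*

By Theorem 2 a), the value $d-1$ is sharp. For $d=10$ and $\alpha=1$, the average effect is $\sqrt n$ estimable once $\beta>4$, while the threshold for the median effect is $\beta=9$.

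## 4 Conclusions

Unconditional QTE can be estimated at rate $\sqrt n$ with unobservables of unrestricted dimension. When smoothness is imposed on the structural functions, however, up to almost four times as many derivatives are needed as the usual condition suggests. This does not contradict results that assume smooth regressions.

We have not settled the boundary cases $\alpha+\kappa=d/2$, and $\beta=d-1$ with $\alpha\le d/4$. Nor have we determined the exact rates below $\sqrt n$, or the whole frontier without Assumption 2. Our estimators use $(\alpha,\beta,L)$ and are not designed for easy computation.

## A Appendix (Proof of theorems)

Constants $c,C>0$ do not depend on $n$, $P$ or $y$. Inner products and $L_2$ norms refer to Lebesgue measure. The symbol $\mathbb P_n$ denotes an average over the sample, or over a fold of size proportional to $n$. Other notation is local to each proof, except that A.3 continues A.1.

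### A.1 Proof of Theorem 1

We construct two priors $H_0,H_1$ with three properties:

- Both put mass tending to one on the model.
- The Kullback–Leibler divergence KL between the two marginal laws of the data tends to zero.
- With prior probability tending to one, $\Delta^\tau_c$ equals a constant under $H_0$ and exceeds it by $3n^{-1/2+\delta_0}$ under $H_1$.

The claim then follows by turning an estimator into a test.

The hypotheses remain true after a small increase of $\beta$. We make such an increase, and verify Assumption 1 iii) for the original exponent $\beta'<\beta$.

**Step 1: Random surfaces.** Write $x=(x',x_d)$. Take dyadic numbers $h\le r/4$ with $r\le r_0$, a small constant, and an integer $M$. Put

$$
\lambda=r^{\beta-1},\qquad w=h^\beta/\lambda\le h,\qquad B^2=\lambda^2w/M .
$$

We always have $h\to0$, $M\le n^C$ and $Mw\ge\log^2n$.

Divide $[0,1]^{d-1}$ into *blocks* of side $r$. A dyadic cube $I$ has side $|I|$ and centre $z_I$. Call it *inner* if $h\le|I|\le r/4$ and it lies in the cube of side $r/2$ concentric with a block. *Cells* $S$ are inner cubes of side $h$.

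Let $\chi$ be smooth with values in $[0,1]$, equal to one on $[-\frac12,\frac12]^{d-1}$ and supported in $(-1,1)^{d-1}$. For $s=1,\dots,M$, set $c_s=0.7+s/(10M)$ and

$$
\gamma_s(x')=c_s+\sum_{I\text{ inner}}r\Big(\frac{|I|}{r}\Big)^{\beta}\chi\Big(\frac{x'-z_I}{|I|}\Big)\Big(u_{sI}+v_{sI}\cdot\frac{x'-z_I}{|I|}\Big),
$$

$$
\theta_s(x')=\sum_S\epsilon_{sS}\,\chi_S(x'),\qquad \chi_S(x')=\chi\big(2(x'-z_S)/h\big).
$$

The vectors $(u_{sI},v_{sI})$ are uniform on $[-1,1]^d$, the $\epsilon_{sS}$ are fair signs, and all are independent. We choose $r_0$ so that $|\gamma_s-c_s|+w\le Cr\le0.1$. Summing over scales gives $|\partial^\nu\gamma_s|\le C_\nu w^{1-|\nu|}$ for $|\nu|\ge1$.

Fix a smooth $k\not\equiv0$ supported in $(-\frac12,\frac12)$, with $|k|,|k'|\le\frac14$ and $\int u^lk(u)du=0$ for $0\le l\le d$. Define

$$
\Phi(x)=\frac{\lambda}{2M}\sum_{s=1}^M\theta_s(x')\,k\Big(\frac{\gamma_s(x')-x_d}{w}\Big).
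$$

Then $|\Phi|\le1/8$, $\Phi$ vanishes unless $0.6\le x_d\le0.9$, and $\int\Phi\,dx_d=\int x_d\Phi\,dx_d=0$.

**Lemma 5 (Typical draws)** *With probability at least $1-\exp(-c\log^2n)$,*

$$
\sup_{x',y}\#\{s:|\gamma_s(x')-y|\le w\}\le CMw,\qquad \|\Phi\|_\infty+w^\alpha\|\Phi\|_{C^\alpha}\le CB\log n.\tag{3}
$$

*If $\tilde\Phi$ is defined like $\Phi$, with a bounded $\tilde k$ supported in $[-1,1]$, then $\langle\Phi,\tilde\Phi\rangle/B^2\to c_0\int k\tilde k$ in probability, where $c_0>0$.*

*Proof.* The functions $\gamma_s-c_s$ are i.i.d. and the $c_s$ are equally spaced. At fixed $x'$, an interval of length $4w$ therefore contains at most $CMw$ of the $\gamma_s(x')$ in expectation. Chernoff's inequality and a union bound over a grid of mesh $n^{-C}$ give the first bound.

Given such surfaces, $\partial^\nu\Phi(x)$ is a sum of at most $CMw$ independent symmetric terms of size at most $C\lambda M^{-1}w^{-|\nu|}$. Hoeffding's inequality on a grid gives $\|\partial^\nu\Phi\|_\infty\le CBw^{-|\nu|}\log n$ for $|\nu|\le\lceil\alpha\rceil$. Interpolation gives the second bound.

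The terms $s=s'$ in $\langle\Phi,\tilde\Phi\rangle$ sum to $c_0B^2\int k\tilde k$, where $c_0=\frac14\int\theta_s^2$ is a positive constant. The remaining terms are multiples of $\epsilon_{sS}\epsilon_{s'S}$ of size at most $C\lambda^2M^{-2}h^{d-1}w$. Their sum has mean zero and variance at most $CB^4h^{d-1}$. ∎

**Step 2: The data reveal little about $\Phi$.** Let an observation $O$, which includes $X$, have density $1+\sigma(O)\Phi(X)$ relative to a law $P_0$ under which $X$ is uniform. Assume that $E_0[\sigma|X]$ is constant. Assume also that $|\sigma|\le\bar\sigma$ and $E_0[\sigma^2|X]\ge c\bar\sigma^2$ for some $\bar\sigma\ge1$. We condition the prior on $\bar\sigma\|\Phi\|_\infty\le1/2$.

**Lemma 6 (Posterior mean)** *Suppose that $\bar\sigma B\log n\to0$ and $\iota:=n\bar\sigma^2\lambda^2M^{-2}h^{d-1}w\to0$. Then*

$$
E\big\|E[\Phi|O_1,\dots,O_n]\big\|_2^2\le Cn\bar\sigma^2w^dB^4 .
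$$

*If $n\le M^2w$, the bound remains true when we also condition on a side sample. This sample consists of $n$ further points, drawn independently given the prior draw, from the density*

$$
q(x)=\frac13+\frac1{3Mw}\sum_s1\{|\gamma_s(x')-x_d|\le w\},\qquad x\in[0,1]^d.
$$

*Proof.* Split $\Phi=\sum_j\Phi_j$ into $Mr^{1-d}$ pieces, one for each surface and block. A piece is supported in the product of its block and $[c_s-Cr,c_s+Cr]$. Each point lies in at most $CMr$ of these boxes, so

$$
E\|E[\Phi|\text{data}]\|_2^2\le CMr\sum_jE\|E[\Phi_j|\text{data}]\|_2^2.\tag{4}
$$

By Jensen's inequality, we may also condition the $j$th term on the coefficients and signs of all other pieces. Since $\|\Phi_j\|_\infty\le B$, Lemma 5 gives $\bar\sigma\|\Phi-\Phi_j\|_\infty\le1/4$ outside an event of probability $\exp(-c\log^2n)$. That event is negligible, because the claimed bound exceeds $n^{-C}$. Outside it, the conditioning of the prior places no restriction on piece $j$.

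Let $P_*$ have $P_0$ density $g_*=1+\sigma(\Phi-\Phi_j)$, and let $\bar\Phi_l$ be the posterior mean of $\Phi_j$ after $l$ observations. The predictive density of the next observation relative to $P_*$ is $1+\sigma\bar\Phi_l/g_*$, which is bounded. Its divergence from $P_*$ is therefore at least $c\bar\sigma^2\|\bar\Phi_l\|_2^2$.

Since $E\|\bar\Phi_l\|_2^2$ is nondecreasing in $l$, the chain rule for $2n$ observations, used as in Barron (1987), and the bound of KL by the chi-square divergence give

$$
cn\bar\sigma^2E\|\bar\Phi_n\|_2^2\le E\Big(1+\bar\sigma^2\int\omega\,\Phi_j\Phi_j'\Big)^{2n}-1 .
$$

Here $\Phi'_j$ is an independent copy and $\omega(x)=\bar\sigma^{-2}E_0[\sigma^2/g_*|X=x]\le2$.

For the cells of the block, put

$$
\psi_S=\chi_S\,k\Big(\frac{\gamma_s-x_d}{w}\Big),\qquad o_S=\frac{\int\omega\psi_S\psi_S'}{h^{d-1}w},\qquad T=\sum_So_S^2 .
$$

Note that $|o_S|\le C$. Using $1+a\le\exp(a)$ and averaging over the signs, we get

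$$
cn\bar\sigma^2E\|\bar\Phi_n\|_2^2\le E\exp(\iota^2T)-1.\tag{5}
$$

Put $N=\beta d-d+1$, which exceeds $d-1$. We claim that for each inner cube $I\supset S$,

$$
E\big[o_S^2\,\big|\,\text{everything except }(u_{sI},v_{sI})\big]\le C(h/|I|)^N.\tag{6}
$$

On $S$ we can write $\gamma_s=\Gamma(x')+u+v\cdot(x'-z_I)$. The function $\Gamma$ is fixed by the conditioning, and $(u,v)$ has density at most $r^{-1}(|I|/r)^{-N}$. Let $G=\omega\psi'_S$ and $F(u,v)=\langle\psi_S,G\rangle$. The Fourier transform of $F$ in $u$ is

$$
w\,\hat k(w\xi)\int\chi_S(x')\exp\{i\xi(\Gamma(x')+v\cdot(x'-z_I))\}\,\hat G(x',\xi)\,dx',
$$

where $\hat G$ is the transform in $x_d$. Plancherel's identity in $v$ produces a factor $|\xi|^{1-d}$, and the vanishing moments give $|\hat k(w\xi)|^2\le C|w\xi|^{d-1}$. Hence

$$
\iint F^2\,du\,dv\le Cw^{d+1}\|G\|_2^2 .
$$

This is the ridgelet calculation of Candès (1999). Since $\|G\|_2^2\le Ch^{d-1}w$, we obtain $\iint o_S^2\,du\,dv\le Cw^dh^{1-d}=Cr(h/r)^N$. This proves (6).

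Taking $|I|=r/4$ gives $ET\le CT_0$, where

$$
T_0=(r/h)^{d-1}(h/r)^N=(r/h)^{2d-2}(w/r)^d .
$$

For higher moments we argue as for local times under local nondeterminism (Berman 1973). Given cells $S_1,\dots,S_l$, let $a=\min_{i<l}|z_{S_l}-z_{S_i}|_\infty$. If $a\ge2h$, take the inner cube $I\supset S_l$ with $a/4<|I|\le a/2$. Its coefficients do not affect $\gamma_s$ on the earlier cells, so (6) applies with those cells held fixed. If $a<2h$, use $|o_{S_l}|\le C$. In both cases,

$$
E\prod_{i\le l}o_{S_i}^2\le C\sum_{i<l}\Big(1+\frac{|z_{S_l}-z_{S_i}|_\infty}{h}\Big)^{-N}E\prod_{i'<l}o_{S_{i'}}^2 .
$$

The sum over $S_l$ converges because $N>d-1$. Thus $ET^l\le C^l(l-1)!\,T_0$, and the right side of (5) is at most $C\iota^2T_0$. Inserting this in (4) gives

$$
CM^2r^{2-d}\,\frac{\iota^2T_0}{n\bar\sigma^2}=Cn\bar\sigma^2w^dB^4 .
$$

With a side sample, condition on it as well. The signs remain fair and independent, so (5) holds for two independent draws from the posterior given that sample. Average over the side sample, and let $q,q',q''$ correspond to three versions of piece $j$. By Jensen's inequality, the joint density of the two draws relative to the product prior is at most

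$$
E''\Big(\int\frac{qq'}{q''}\Big)^n=E''\Big(1+\int\frac{(q-q'')(q'-q'')}{q''}\Big)^n\le\Big(1+\frac{C}{M^2w}\Big)^n\le C .
$$

As $\exp(\iota^2T)-1\ge0$, only the constant changes. ∎

**Step 3: The structural model.** Let $G_0$ be the uniform distribution function on $[-1,1]$. For $|\vartheta|\le1$, the distribution function $G_\vartheta=G_0+\vartheta k$ has density in $[\frac14,\frac34]$ on that interval. Its inverse is therefore smooth in $\vartheta$, with bounded derivatives.

An individual draws $s$ uniformly from $\{1,\dots,M\}$ and $V_0$ uniformly from $(0,1)$. Independently of these, the index is

$$
\zeta(1,x,V)=\begin{cases}\lambda\{\gamma_s(x')-x_d-wG^{-1}_{\theta_s(x')}(V_0)\}&\text{with probability }\lambda/2,\\ -\lambda\{\gamma_s(x')-x_d-wG_0^{-1}(V_0)\}&\text{with probability }\lambda/2,\\ 2V_0-1&\text{otherwise.}\end{cases}
$$

Let $\zeta(0,x,V)=V_0-3$. Nobody is treated when $Z=0$, and the probability of being a complier at $x$ is $\frac12+\Phi(x)$.

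The terms of $\lambda\gamma_s$ with $|I|=a$ together have $C^{\beta'}$ norm at most $Ca^{\beta-\beta'}$, which is summable over dyadic $a$. The term containing $G^{-1}$ has amplitude $\lambda w=h^\beta$ and varies at scale $h$. So the indices are bounded in $C^{\beta'}$.

In the first two cases the derivative in $x_d$ is $\mp\lambda$ and the gradient has length at most $C\lambda$. Assumption 2 follows. On the event (3), the density of $\zeta(1,x,V)$ is at most $\frac12+\lambda M^{-1}\cdot CMw/(\lambda w)\le C$.

Let $Y^t=tX_d+U$, with $U$ independent of everything else and uniform on $[-A,A]$. For $A=A(\tau)$ large, $F_{Y^t|c}$ is linear with slope $1/(2A)$ within distance one of $Q_t$, and $\Delta^\tau_c=E[X_d|\text{complier}]$.

**Step 4: The two priors.** Increasing $\alpha$ if necessary, assume $\kappa\le\alpha<d/2-\kappa$. Put $\delta=d/2-\alpha-\kappa$. Let $m=1$ if $\rho\le2$ and $m=\kappa$ otherwise. By (1),

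$$
1\le m\le\kappa<\beta,\qquad 4\kappa+m(\rho-2)+1=d .
$$

Choose the parameters so that

$$
w\asymp n^{-1/(d-\delta)},\qquad h^\beta\asymp w^m,\qquad\lambda\asymp w^{m-1},\qquad Mw\asymp w^{2m-2\kappa}\log^2n .
$$

This is possible because $(h/r)^{\beta-1}=w/h\to0$. It gives $B\asymp w^\kappa/\log n$. Put $\varepsilon=w^{\alpha-\kappa}\le1$.

Under $H_0$ let $f=1$, and under $H_1$ let $f=1+\varepsilon\Phi$. In both cases let $p=1/(2f)$. Assumption 1 ii) holds on the event (3), and $P_c\ge1/2$.

Under $H_0$ we have $\Delta_c^\tau=\frac12$. Under $H_1$, by Lemma 5 and with probability tending to one,

$$
\Delta_c^\tau-\frac12=\frac{\varepsilon}{P_c}\int\Big(x_d-\frac12\Big)\Phi^2\ge c\,\varepsilon B^2\asymp \frac{n^{-1/2}w^{-\delta/2}}{\log^2n}.
$$

The law of $Y$ given $(X,Z,D)$ is fixed, so $Y$ can be ignored. Under $H_1$, the observation $(X,Z,D)$ has the form in Step 2 with $\sigma=2\varepsilon(1-Z)+2Z(2D-1)$ and $\bar\sigma=2$. Moreover,

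$$
\iota\le Cnw^{4\kappa+m(\rho-2)+1}=Cnw^d\to0 .
$$

Reveal first all $Z_i$ and all observations with $Z_i=1$. Their law is the same under both priors. Then reveal the remaining $X_i$ one at a time. Their predictive density is $1$ under $H_0$ and $1+2\varepsilon E[\Phi|\text{past}]$ under $H_1$. The chain rule, Jensen's inequality and Lemma 6 give

$$
\mathrm{KL}\le4n\varepsilon^2E\|E[\Phi|\text{data}]\|_2^2\le Cn^2w^d\varepsilon^2B^4\le C/\log^4n\to0.\tag{7}
$$

This completes the proof. ∎

### A.2 Proof of Theorem 2

**Step 1: Reduction to means.** For $|y|\le L$, let $R=1\{Y\le y,D=t\}$. We will construct estimators of (2), and events $\mathcal E_n$ not depending on $y$, such that

$$
\inf_PP(\mathcal E_n)\to1,\qquad\sup_{P,y}\ nE\big[1_{\mathcal E_n}\{\hat\mu_{tz}(y)-\mathbb P_n\Psi_z(R)\}^2\big]\to0.\tag{8}
$$

To see that this suffices, note that $M(y)=P_c\{F_{Y^t|c}(y)-\tau\}$ is a fixed linear combination of the $\mu_{tz}(y)$ and $\mu_{tz}(L)$. Let $\hat M$ be its plug-in estimator. Use the rearranged inverse of Chernozhukov, Fernández-Val and Galichon (2010):

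$$
\hat Q_t=-L+\int_{-L}^L1\{\hat M(y)<0\}\,dy .
$$

We have $|M(y)|\ge c|y-Q_t|$. By Chebyshev's inequality, the probability that $\mathcal E_n$ occurs and $\hat M(Q_t+u/\sqrt n)$ has the wrong sign is at most $\min(1,C/u^2)$. Integration gives $E[1_{\mathcal E_n}|\hat Q_t-Q_t|]\le C/\sqrt n$.

Now suppose the density is continuous at $Q_t$. By (8) and the $L_2$ continuity of $\Psi_z(R)$ in $y$, for each fixed $u$,

$$
\sqrt n\,\hat M(Q_t+u/\sqrt n)=M'(Q_t)u+\sqrt n\,\hat M(Q_t)+o_P(1).
$$

Apply bounded convergence on $|u|\le u_0$. The remaining range contributes at most $C/u_0$ in expectation on $\mathcal E_n$. It follows that $\hat Q_t-Q_t=-\hat M(Q_t)/M'(Q_t)+o_P(n^{-1/2})$, which gives the stated influence function.

It remains to prove (8). By symmetry take $z=1$, and write $g=pf$ and $b(x)=E[R|X=x,Z=1]$.

**Step 2: Mixtures of smooth sets.** Let $\mathcal B_1$ consist of the functions $\Pr(\eta_1(x)\ge0,\eta_2(x)\ge0)$, where $\eta_1,\eta_2$ satisfy Assumption 1 iii) with constant $2L$. Let $\mathcal B_2$ also require Assumption 2. Under $\mathcal P_l$ we have $b\in\mathcal B_l$. The density bound makes all these functions uniformly Lipschitz.

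We use sufficiently regular tensor wavelets on the cube (Cohen, Daubechies and Vial 1993). Let $\Lambda_j$ project on level $j$, with the scaling functions included in the coarsest level. Its kernel is bounded by $C2^{jd}$ and vanishes at distances above $C2^{-j}$. Except at the coarsest level, where the bounds below are trivial, it annihilates constants.

Write $\xi(v)=(\mathbb P_n-P)[\omega\,v(X)]$, where $\omega$ is any function of the observation with $|\omega|\le C$.

**Lemma 7 (Complexity)** *a) Let $\beta>d-1$ and $\epsilon>0$. There is an orthogonal projection $\Pi$ on a finite dimensional space of bounded functions such that, uniformly in $P$,*

$$
\limsup_n\sqrt n\,E\sup_{b\in\mathcal B_1}|\xi(b-\Pi b)|\le\epsilon .
$$

*b) Let $\beta<d-1$ and $w=2^{-j}$. There is a compact set $\mathcal K_j$ in the range of $\Lambda_j$ whose members satisfy $\|v\|_\infty\le Cw$. Every $\Lambda_jb$ with $b\in\mathcal B_2$ is within $L_2$ distance $Cw^\kappa$ of $\mathcal K_j$, and*

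$$
E\sup_{v\in\mathcal K_j}|\xi(v)|\le C(j+1)^3w^{2\kappa}\Big(1+\frac1{nw^d}\Big).
$$

*Proof.* Fix a representation of each $b$. Let $h=2^{-i}$. On each dyadic cube $S$ of side $h$, replace $\eta_l$ by its Taylor polynomial at the centre $x_S$, with coefficients rounded to multiples of $h^\beta$. The error is at most $Ch^\beta$.

Let $I_l^i$ indicate that this piecewise polynomial is nonnegative, with $I_l^{-1}=0$, and let $b^i=E[I_1^iI_2^i]$. Then $\|b-b^i\|_\infty\le Ch^\beta$. Also $b^i-b^{i-1}=\sum_uEu$, where $u$ runs over the $2h^{-d}$ random functions

$$
1_S\,(I_1^i-I_1^{i-1})\,I_2^i\qquad\text{and}\qquad1_S\,I_1^{i-1}(I_2^i-I_2^{i-1}).
$$

Each $u$ is bounded by one and vanishes outside $A_u=\{x\in S:|\eta(x)|\le Ch^\beta\}$, where $\eta$ is $\eta_1$ or $\eta_2$ respectively. Consequently,

$$
\Pr(u\neq0)\le Ch,\qquad E\|u\|_2^2\le Ch^{d+\beta}.\tag{9}
$$

All possible $u$ lie in a fixed set of at most $\exp\{C(i+1)\}$ functions. Bernstein's inequality and a union bound over this set give, for any linear operator $T$ and with both suprema over the same class,

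$$
E\sup_b|\xi(T(b^i-b^{i-1}))|\le C(i+1)\sup_b\sum_uE\Big[\frac{\|Tu\|_2}{\sqrt n}+\frac{\|Tu\|_\infty}{n}\Big].\tag{10}
$$

For a), let $\Pi$ project on the span of all possible $u$ with $i\le i_0$, and take $T=\mathrm{Id}-\Pi$. By (9) and the Cauchy–Schwarz inequality, (10) is at most

$$
C(i+1)\big\{h^{(\beta+1-d)/2}n^{-1/2}+C(i_0)h^{1-d}n^{-1}\big\}.
$$

Sum over $i_0<i\le i_1$, where $2^{-i_1\beta}\asymp n^{-1/2}/\log n$. The first terms sum to at most $\epsilon/\sqrt n$ for large $i_0$. The second terms sum to $o(n^{-1/2})$, since $\beta>d-1$. The remainder $T(b-b^{i_1})$ is uniformly $o(n^{-1/2})$.

For b), let $i(j)=\lceil j\kappa/\beta\rceil\le j$, and let $\mathcal K_j$ be the closure of $\{\Lambda_jb^{i(j)}:b\in\mathcal B_2\}$. The first two claims follow from $\|b-b^{i(j)}\|_\infty\le Cw^\kappa$, the Lipschitz property and $\kappa\ge1$.

For $i\le i(j)$, so that $h\ge w$, put

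$$
N(u)=\|\Lambda_ju\|_\infty+(h^{d-1}w)^{-1/2}\|\Lambda_ju\|_2 .
$$

The function $u$ has a bounded number of jumps on each line parallel to an axis. Hence $\|u(\cdot+a)-u\|_2^2\le C|a|h^{d-1}$ for every vector $a$. The kernel properties then give $N(u)\le C$, so $EN(u)\le Ch$.

For a second bound, let $\lambda=\max|\nabla\eta|$ and suppose first that $\lambda\ge h^\beta/w$. Rescale $S$ to a unit cube. The field $\nabla\eta/\lambda$ has length in $[1/L,1]$, and its Hölder seminorm of order $\beta-1$ is at most $Ch^{\beta-1}/\lambda\le C$. By interpolation it is Lipschitz with a bounded constant.

Each cube of side $a$ in $S$ thus splits into a bounded number of subcubes, on each of which some partial derivative of $\eta$ has modulus at least $c\lambda$. The cube therefore meets $A_u$ in volume at most $Ch^\beta a^{d-1}/\lambda$. Taking $a=w$ and $a=h$ gives

$$
\|\Lambda_ju\|_\infty\le \frac{Ch^\beta}{\lambda w},\qquad\|\Lambda_ju\|_1\le\frac{Ch^{\beta+d-1}}{\lambda},\qquad\text{so}\qquad N(u)\le\frac{Ch^\beta}{\lambda w}.
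$$

In this case $u\neq0$ requires $|\eta(x_S)|\le C\lambda h$. If instead $\lambda<h^\beta/w$, it requires $|\eta(x_S)|\le Ch^{\beta+1}/w$. In both cases,

$$
N(u)\le C\min\Big\{1,\frac{h^{\beta+1}}{w|\eta(x_S)|}\Big\}.
$$

Integrating against the bounded density of $\eta(x_S)$ and combining the two bounds gives $EN(u)\le C(i+1)(h/w)\min(w,h^\beta)$. Thus (10) with $T=\Lambda_j$ is at most

$$
C(i+1)^2\,\frac{\min(w,h^\beta)}{\sqrt{nh^{d-1}w}}\Big(1+\frac1{\sqrt{nw^d}}\Big).
$$

Over the range $h^\beta\ge cw^\kappa$, the ratio $\min(w,h^\beta)/\sqrt{h^{d-1}w}$ is largest, up to constants, at $h^\beta=w$ if $\rho\le2$ and at $h^\beta=w^\kappa$ if $\rho>2$. By (1), its value is $w^{2\kappa-d/2}$ in both cases. Summing over $i$ finishes the proof. ∎

**Step 3: Proof of (8) in case a).** Let $\hat a$ estimate $1/p$ from the $(X_i,Z_i)$, consistently in the supremum norm and uniformly in $P$. The reciprocal of a truncated histogram will do. Following the approach of Hirshberg and Wager (2021), choose weights $\hat W_1,\dots,\hat W_n$ to minimize

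$$
\Omega(W)=n\sup_{v\in\mathcal B_1}\{\mathbb P_n[(ZW-1)v]\}^2+\mathbb P_n(W-\hat a)^2,
$$

and set $\hat\mu=\mathbb P_n[Z\hat WR]$. Then

$$
\hat\mu-\mathbb P_n\Psi_1(R)=\mathbb P_n[(Z\hat W-1)b]+\mathbb P_n[Z(\hat W-1/p)(R-b)].
$$

Given all $(X_i,Z_i)$, the last term is centred with variance at most $\mathbb P_n(\hat W-1/p)^2/n$. It therefore suffices to show that $\min\Omega=o_P(1)$ uniformly in $P$.

Take $\omega=Z/p-1$ in Lemma 7 a), and let $e_l$ be an orthonormal basis of the range of $\Pi$. Consider the weights $W=1/p-\sum_l\xi(e_l)e_l/g$, which converge uniformly to $1/p$. Since $\mathcal B_1$ is totally bounded in the supremum norm, $\mathbb P_n[Ze_lv/g]\to\langle e_l,v\rangle$ uniformly in $v$. Hence

$$
\mathbb P_n[(ZW-1)v]=\xi(v-\Pi v)+o_P(n^{-1/2})
$$

uniformly in $v$ and $P$. As $\epsilon$ is arbitrary, the claim follows.

**Step 4: Proof of (8) in case b).** Fix $s$ and a noninteger $s'$ with $d/2-\kappa<s<s'<\alpha$. Then $s>\kappa$. Choose $J$ with $2^{Jd}\asymp n/\log n$. Let $\Pi_J=\sum_{j\le J}\Lambda_j$ have kernel $K_J$, and write $\Pi_J^\perp=\mathrm{Id}-\Pi_J$. Put

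$$
\|u\|_{(\pm s)}^2=\sum_j2^{\pm2js}\|\Lambda_ju\|_2^2,\qquad\|u\|_*^2=\sum_j2^{-2s|j-J|}\|\Lambda_ju\|_2^2 .
$$

We use two standard facts. The norm $\|\cdot\|_{(s)}$ is equivalent to the Sobolev norm of order $s$. Multiplication by a function $e$ has operator norm at most $C\|e\|_{C^{s'}}$ on that space (Triebel 1983, Section 2.8), and hence by duality also for $\|\cdot\|_{(-s)}$.

Reserve half of the sample and divide the other half into a fixed number of folds. Each estimate or update below uses a new fold, as in Newey and Robins (2018).

Let $\hat g$ be the wavelet projection estimator of $g$ at resolution $n^{-1/(2\alpha+d)}$. By Bernstein's inequality, its $C^{s'}$ error is at most $n^{-(\alpha-s')/(2\alpha+d)}\log n$ with probability tending to one uniformly. On this event, $e=1-g/\hat g$ satisfies $\|e\|_{C^{s'}}\le Cn^{-c_1}$ for some $c_1>0$. We condition on such a $\hat g$ and fix an integer $N\ge1/c_1$.

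Since $\|u\|_*\le\min(2^{-sJ}\|u\|_{(s)},2^{sJ}\|u\|_{(-s)})$,

$$
\|eu\|_*\le2^{-sJ}\|e\Pi_Ju\|_{(s)}+2^{sJ}\|e\Pi_J^\perp u\|_{(-s)}\le Cn^{-c_1}\|u\|_* .\tag{11}
$$

*The regression.* Start from $b_0=0$. Given $b_l$, let $v_j$ minimize

$$
\|v\|_2^2-2\langle b_l,v\rangle-2\mathbb P_n[Z(R-b_l)v/\hat g]
$$

over $\mathcal K_j$, and put $b_{l+1}=\sum_jv_j$. By Lemma 7 b), this series converges uniformly and is bounded by a constant.

Up to a term free of $v$, the criterion equals $\|v-\Lambda_j\{b-e(b-b_l)\}\|_2^2-2\xi(v)$, with $\omega=Z(R-b_l)/\hat g$. Comparing $v_j$ with the best approximation of $\Lambda_jb$ gives

$$
\|v_j-\Lambda_jb\|_2^2\le C\Big\{2^{-2j\kappa}+\|\Lambda_j\{e(b-b_l)\}\|_2^2+\sup_{\mathcal K_j}|\xi|\Big\}.
$$

By (11) and Lemma 7 b),

$$
E\|b_{l+1}-b\|_*^2\le Cn^{-2c_1}E\|b_l-b\|_*^2+C\sum_j2^{-2s|j-J|}(j+1)^32^{-2j\kappa}\Big(1+\frac{2^{jd}}n\Big).
$$

The sum is at most $CJ^32^{-2J\kappa}$, because $s>\kappa$ and $s+\kappa>d/2$. The same bound therefore holds for $E\|b_N-b\|_*^2$.

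Let $\check b$ be a histogram regression with values in $[0,1]$ that is uniformly consistent in mean square. Put $\hat b=\Pi_J\check b+\Pi_J^\perp b_N$. Then

$$
\|\hat b\|_\infty\le C,\qquad E\|\hat b-b\|_2^2\to0,\qquad E\|\Pi_J^\perp(\hat b-b)\|_{(-s)}^2\le CJ^32^{-2J(s+\kappa)}=o(1/n).\tag{12}
$$

*The weights.* We use a Neumann series correction, as do the higher order estimators of Liu et al. (2017). Start from $a_0=0$ and put

$$
a_{l+1}(x)=a_l(x)+\mathbb P_n[\{1-Za_l(X)\}K_J(x,X)]/\hat g(x).
$$

The residual $r_l=f-ga_l$ satisfies

$$
r_{l+1}=\mathcal Ar_l-(1-e)\nu_l,\qquad\mathcal A=\Pi_J^\perp+e\Pi_J,
$$

where $\nu_l$ is the centred sampling error of the average in the update.

We have $\int|K_J(x,\cdot)|\le C$ and $\int K_J(x,\cdot)^2\le C2^{Jd}$. Induction gives $\sup_xEa_l(x)^2\le C$ for $l\le N$. Therefore $E\|\nu_l\|_2^2\le C2^{Jd}/n$, and $E\langle\nu_l,u\rangle^2\le C\|u\|_2^2/n$ for each fixed $u$.

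The operator $\mathcal A$ is bounded for $\|\cdot\|_2$ and $\|\cdot\|_{(s)}$, and $\Pi_J\mathcal A=\Pi_Je\Pi_J$. Thus $\|\mathcal A^Nf\|_{(s)}\le C$ and $\|\Pi_J\mathcal A^Nf\|_2\le C/n$. Now

$$
r_N=\mathcal A^Nf-\sum_{l<N}\mathcal A^{N-1-l}\{(1-e)\nu_l\},
$$

and $r_N$ is independent of $\hat b$ given $\hat g$. Hence $E\|r_N\|_2^2\to0$, and by (12),

$$
E\langle\hat b-b,r_N\rangle^2\le C\big\{n^{-2}+E\|\Pi_J^\perp(\hat b-b)\|_{(-s)}^2+n^{-1}E\|\hat b-b\|_2^2\big\}=o(1/n).
$$

*The estimator.* Average $\hat b(X)+Za_N(X)\{R-\hat b(X)\}$ over the reserved half. Each summand differs from $\Psi_1(R)$ by

$$
(\hat b-b)(1-Z/p)+Z(a_N-1/p)(R-\hat b).
$$

This has conditional mean $\langle\hat b-b,r_N\rangle$ and conditional second moment at most $C(\|\hat b-b\|_2^2+\|r_N\|_2^2)$. Exchange the halves and average the two estimates. All bounds are uniform in $P$ and $y$, and the pilot events do not involve $y$. This proves (8). ∎

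### A.3 Proof of Theorem 4

It suffices to treat $\tau=1/2$. For other $\tau$, replace the outcome $Y^1$ below, with probability $|2\tau-1|$, by an independent uniform variable. Take it on $[-3,-2]$ if $\tau>1/2$ and on $[2,3]$ if $\tau<1/2$.

Increase $\beta$ slightly as in A.1, keeping $\rho>1$. Use the surfaces of A.1 with $r$, and hence $\lambda$, constant. For small $\delta>0$, choose

$$
w\asymp n^{-1/(d-2-\delta)},\qquad M=\lceil\sqrt{n/w}\,\rceil,\qquad\varepsilon=w^{-3/2-\delta/4},\qquad\bar\sigma=2\varepsilon .
$$

Then $n\le M^2w$ and

$$
\varepsilon B\asymp w^{(d-5)/4-\delta/2},\qquad\varepsilon B^2\asymp n^{-1/2}w^{-\delta/4},\qquad\iota\asymp w^{\rho-1-\delta/2}.
$$

Take $\delta$ so small that $\iota\to0$ and $\varepsilon Bw^{-\alpha}\log n\to0$. Condition the prior as in Lemma 6. Under both priors, let $f=1+\varepsilon\Phi$ and $p=1/(2f)$. By (3), Assumption 1 ii) holds with probability tending to one.

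Let the choice indices be constant in $x$, uniform on $[-2,-1]$ for $z=0$ and on $[1,2]$ for $z=1$. Then $D=Z$. Let $Y^0$ be an independent uniform variable.

Put $K(u)=\int_{-\infty}^uk$. The function $a\mapsto\int k(u)K(u+a)du$ vanishes at zero and has derivative $\int k^2>0$ there. Fix $a\in(0,\frac12)$ at which it is positive. Let $\tilde k=K(\cdot+a)$ and $\tilde G_\vartheta=G_0+\vartheta\tilde k$. As before, $\tilde G_\vartheta$ has density in $[\frac14,\frac34]$ on $[-1,1]$.

An individual's treated outcome is $\pm\{T(x')-x_d\}$, with a fair sign. With probability one half, $T$ is constant in $x'$ and uniform on $[0,1]$. Otherwise,

$$
T(x')=\gamma_s(x')-w\,\tilde G_\vartheta^{-1}(V_0),
$$

with $s$ and $V_0$ uniform. Here $\vartheta=\theta_s(x')$ if the sign is positive and $H_1$ holds, and $\vartheta=0$ in all other cases.

Assumptions 1 iii) and 2 follow as in Step 3 of A.1. The uniform component bounds the density of $Y^1$ from below on $[-\frac12,\frac12]$.

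Under $H_0$, the median of $Y^1$ is zero by symmetry. Under $H_1$, we have $\Pr(Y^1\ge0|X=x)=\frac12+\tilde\Phi(x)/(2\lambda)$. Since $\int\tilde k=0$, Lemma 5 gives, with probability tending to one,

$$
\Pr(Y^1\ge0)-\frac12=\frac{\varepsilon}{2\lambda}\langle\Phi,\tilde\Phi\rangle\asymp n^{-1/2}w^{-\delta/4}.
$$

The density is bounded above and below near zero. The median is therefore positive and of the same order, and Assumption 1 iv) holds.

It remains to bound KL. Given $Z=0$, the covariates have density $1+2\varepsilon\Phi$. Given $Z=1$, they are uniform, and $X_d$ is independent of $X'$, $T$ and the sign. Given also the sign, $(X',T)$ has density $\frac34q+\frac14$. The exception is the positive sign under $H_1$, where the density at $(x',y)$ is

$$
\frac34q(x',y)+\frac14\Big\{1+\frac4{\lambda w}\Phi(x',y-aw)\Big\}.
$$

The data can therefore be simulated, by the same randomization under both priors, from the side sample of Lemma 6 and $n$ labelled points. Each label is a fair $Z$. A point labelled $0$ has density $1+2\varepsilon\Phi$. A point labelled $1$ is uniform under $H_0$ and has density $1+4\Phi/(\lambda w)$ under $H_1$. Shifting its last coordinate by $aw$ modulo one supplies the second mixture component for the positive sign.

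Lemma 6 applies with $\sigma=2\varepsilon(1-Z)+4Z/(\lambda w)$. Reveal the points labelled $1$ last and argue as for (7). This gives

$$
\mathrm{KL}\le Cnw^{-2}\cdot n\varepsilon^2w^dB^4\le Cnw^{d-2-\delta/2}\le Cw^{\delta/2}\to0 .
$$

The two priors thus have the three properties listed at the start of A.1. ∎
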